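# Asymptotically optimal approximation factors for modularity in scale-free networks under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Nguyen, Alim and Thai approximate the maximum modularity of dynamic power-law networks with exponent $\gamma>2$ within any factor below $\rho=\zeta(\gamma)/\zeta(\gamma-1)$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine the best polynomial-time factor, including the order of its second term, in three limits. For connected networks with $\gamma$ increasing to the critical value $2.478\ldots$, it is $2\rho+\Theta(\kappa/\ln(1/\kappa))$, where $\kappa=1-2\rho$. For general power-law networks with $\gamma\to\infty$, it is $1-4(1-\rho)^2+\Theta((3/16)^\gamma)$. For each fixed $\gamma>2$ and resolution parameter $\lambda\to\infty$, it is $(2\zeta(\gamma)-1)/\zeta(\gamma-1)+\Theta(1/\ln\lambda)$. The algorithms are unconditional, and each leading term can be maintained up to any fixed error in constant amortized time per changed edge.

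**Keywords** Hardness of approximation · Modularity · Scale-free networks · Small-set expansion

## 1 Introduction

Many social and technological networks have degrees that follow a power law, and many of them divide into communities. A standard way to find the communities is to maximize modularity. This problem is hard in general, so it is natural to ask how much the power law helps.

Dinh et al. (2013) gave an answer for exponents $\gamma>2$. Their adaptive algorithm A³CS attaches low-degree vertices to their neighbors and reaches modularity $\rho-\epsilon$, where $\rho=\zeta(\gamma)/\zeta(\gamma-1)$. Modularity never exceeds one, so this is also an approximation factor. The communities of A³CS are so small that the null-model term vanishes. The guarantee therefore survives when that term is multiplied by any fixed *resolution* $\lambda\ge1$ (Reichardt and Bornholdt 2006). Ordinary modularity is the case $\lambda=1$.

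In this paper, we study how far the factor $\rho$ can be improved. Two elementary strategies are available: cut a spanning forest into small pieces, or return the connected components. Their losses $1-Q$ are asymptotically at most two explicit quantities, $\kappa$ and $\tau$. Let $b=\min\{\kappa,\tau\}$. Under the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that the best factor is

$$1-b+\Theta\!\left(\frac{b^2}{\kappa\ln(2+\tau/\kappa)}\right), \tag{1}$$

uniformly over $\lambda\geq 1$ and over $\gamma$ bounded away from 2. This holds for all power-law networks and, with a smaller $\kappa$, for connected ones.

In particular, the better elementary strategy is asymptotically optimal whenever $\tau/\kappa$ tends to zero or infinity. Under the same assumptions, this has three consequences.

1. On connected networks the factor $\rho$ can be doubled. As $\gamma$ approaches the largest exponent that allows connectivity, only a vanishing fraction of the remaining gap $1-2\rho$ can be closed.
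2. As $\gamma\to\infty$, the optimal gap for ordinary modularity is $(4-o(1))(1-\rho)^2$, compared with $1-\rho$ for A³CS.
3. For every $\gamma>2$, the threshold for factors that do not depend on the resolution is exactly $(2\zeta(\gamma)-1)/\zeta(\gamma-1)$.

When $\tau/\kappa$ is of order one, the upper bound in (1) is trivial. Thus we do not determine the best constant for ordinary modularity at a fixed exponent such as $2.5$.

**Related work.** Maximizing modularity is NP-hard (Brandes et al. 2008) and APX-hard (DasGupta and Desai 2013). On weighted graphs and multigraphs it has no positive approximation factor unless P = NP (Dinh et al. 2015). The best additive error known to us is $0.3790$ (García-Soriano and Miyauchi 2026). Guarantees for power-law networks begin with Dinh and Thai (2011), and we know of no earlier hardness bound that matches such a guarantee.

The forest strategy is not new. Prokhorenkova et al. (2017) used it to show that connected graphs without giant hubs have modularity at least $n/m-o(1)$; see also McDiarmid and Skerman (2018). Agdur et al. (2023) give stronger bounds for large average degree. Our contribution is the hardness bound and the algorithm that matches its second term.

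The reductions start from Raghavendra et al. (2012). As in Ferrante et al. (2008) and Gast et al. (2016), they embed hard graphs into a power-law degree sequence. The difficulty is that the prescribed degrees are small. Random degree reduction (Trevisan 2001; Buhai et al. 2026) has an error that vanishes as the degree grows, whereas we need a vanishing error, at the optimal rate, already at degree three. We obtain it by a counting argument combined with a spectral-profile inequality in the spirit of Goel et al. (2006). Our algorithm adapts Gaussian threshold rounding (Charikar et al. 2006). Its loss has the form known for small-set expansion (Raghavendra et al. 2010), but is charged to the number of independent cycles rather than the number of edges.

**Organization.** Section 2 fixes the notation. Section 3 describes the algorithms, and Sect. 4 constructs hard regular graphs. Section 5 proves (1), and Sect. 6 concludes.

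## 2 Preliminaries

### 2.1 Network model

A $P(\alpha,\gamma)$ *network* (Aiello et al. 2000) is any simple graph with $n_k=\lfloor e^\alpha/k^\gamma\rfloor$ vertices of degree $k$ for each $k\ge1$. One leaf is added if the degree sum is odd. We write $n$, $m$ and $\Delta$ for the number of vertices, the number of edges and the maximum degree, and $k_v$ for the degree of $v$.

Fix $\gamma_0>2$. The parameters $\gamma\ge\gamma_0$ and $\lambda\ge1$ are fixed rationals. Constants in $O,\Omega,\Theta$ depend only on $\gamma_0$. In the proofs, $o(\cdot)$ refers to growing graphs with all parameters fixed.

We have $\Delta=o(\sqrt m)$ and $n/m\to2\rho$. The share of the total degree held by vertices of degree $k$ tends to $\nu_k=k^{1-\gamma}/\zeta(\gamma-1)$. Put

$$\nu=\sum_{k\ge3}\nu_k,\qquad w=2(1-\rho)=2\sum_{k\ge2}\Big(1-\frac1k\Big)\nu_k,\qquad \tau=\lambda\min\{1,w^2\}.$$

We consider two classes of networks. For the class of *all* $P(\alpha,\gamma)$ networks, let

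$$\kappa=\kappa_{\rm all}=\sum_{k\ge3}\Big(1-\frac2k\Big)\nu_k=1-\frac{2\zeta(\gamma)-1}{\zeta(\gamma-1)}.$$

For the class of *connected* ones, let $\kappa=1-2\rho=\kappa_{\rm all}-\nu_1$. Here we assume $\gamma<\gamma^*$, where $\gamma^*\approx2.4788$ solves $\zeta(\gamma-1)=2\zeta(\gamma)$. Above $\gamma^*$, large networks have too few edges to be connected.

Since $\nu_k\le\nu_3(3/k)^{\gamma_0-1}$ for $k\ge3$,

$$\kappa_{\rm all}\le\nu\le3\kappa_{\rm all},\quad \nu=\Theta(\nu_3)=\Theta(3^{-\gamma}),\quad \nu_2+\nu_3\le w\le\nu_2+2\nu,\quad w=\Theta(\nu_2)=\Theta(2^{-\gamma}). \tag{2}$$

### 2.2 Modularity and loss

The volume of a vertex set is its total degree. A partition $\mathcal C$ has modularity $Q(\mathcal C)=1-\operatorname{loss}(\mathcal C)$ at resolution $\lambda$, where

$$\operatorname{loss}(\mathcal C)=\frac{\operatorname{cut}(\mathcal C)}m+\lambda\sum_{C\in\mathcal C}\Big(\frac{\operatorname{vol}(C)}{2m}\Big)^2 .$$

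Here $\operatorname{cut}(\mathcal C)$ counts the edges between communities. The second term is the *tax*, and the minimum loss is $\operatorname{loss}^*$. If the components of $G$ have $n_i$ vertices and $m_i$ edges, the *excess* of $G$ is $\operatorname{ex}(G)=\sum_i\max\{0,m_i-n_i\}$.

### 2.3 Approximation factors

For either class, let $A(\gamma,\lambda)$ be the supremum of the factors that a randomized polynomial-time algorithm achieves, with probability at least $2/3$, on all sufficiently large networks of the class.

An *adaptive* algorithm receives a first snapshot followed by batches of changes, and must meet its factor at every time point. All snapshots belong to the class. The first snapshot is arbitrary, so no adaptive algorithm with polynomial time per time point exceeds $A(\gamma,\lambda)$.

SSEH (Raghavendra and Steurer 2010) states that for every $\epsilon>0$ there is $\delta>0$ for which it is NP-hard to distinguish two kinds of graphs. In the first, some set with a $\delta$ fraction of the volume has conductance at most $\epsilon$. In the second, every such set has conductance at least $1-\epsilon$.

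### 2.4 Gaussian estimates

Let $\Gamma_r(p)$ be the probability that two standard Gaussians with correlation $r$ both exceed the level $t$ whose tail probability is $p$. For $r\in[0,1]$ and $p\le1/2$ we use the standard estimates

$$\Gamma_r(p)\le p^{2/(1+r)},\qquad \Omega\big(p\sqrt{1-r}\big)\le p-\Gamma_r(p)\le O\big(p\sqrt{(1-r)\ln(1/p)}\big). \tag{3}$$

The first is Gaussian hypercontractivity. The others follow from $e^{-t^2/2}=\Theta((1+t)p)$ and the identity

$$p-\Gamma_r(p)=\frac1{2\pi}\int_0^{\arccos r}e^{-\frac{t^2}2(1+\tan^2(\psi/2))}\,d\psi .$$

For the lower bound, integrate only up to $(\arccos r)/(1+t)$.

## 3 Algorithms for community structure in scale-free networks

### 3.1 Two elementary partitions

The first lemma is essentially the argument of Prokhorenkova et al. (2017).

**Lemma 1** *A partition of $G$ with loss at most $\operatorname{ex}(G)/m+(4+\lambda)\sqrt{\Delta/m}$ can be found in linear time. In either class, $\operatorname{ex}(G)/m\le\kappa+o(1)$.*

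*Proof* Process a rooted spanning forest from the leaves upward. Delete the parent edge of a vertex if its current piece has volume at least $\sqrt{m/\Delta}$. At most $2\sqrt{m\Delta}$ edges are deleted, and every piece has volume at most $\Delta+\Delta\sqrt{m/\Delta}\le2\sqrt{m\Delta}$. The tax is therefore at most $\lambda\sqrt{\Delta/m}$.

At most $2\sqrt{m\Delta}$ components are split, and component $i$ has $m_i-n_i+1$ edges outside the forest. Hence the cut is at most $\operatorname{ex}(G)+4\sqrt{m\Delta}$.

Finally, $\operatorname{ex}(G)$ equals $m-n$ plus the number of tree components. That number is at most half the number of leaves, and at most one if $G$ is connected. ∎

**Lemma 2** *In either class, the partition into components has loss at most $\tau+o(1)$.*

*Proof* The loss is $\lambda\sum_i m_i^2/m^2\le\lambda$. Since $0\le m_i-1\le2m_i-n_i$, we also have $\sum_i m_i^2\le(2m-n)^2+2m$. ∎

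### 3.2 Algorithm description

To improve on these partitions, assign a unit vector $x_v$ to each vertex and put $\operatorname{dist}(u,v)=1-\langle x_u,x_v\rangle$. Require that all inner products are nonnegative and that $\operatorname{dist}$ satisfies the triangle inequality. Subject to this, minimize

$$\frac1m\sum_{uv\in E}\operatorname{dist}(u,v)+\frac{\lambda}{4m^2}\sum_{u,v}k_uk_v\langle x_u,x_v\rangle. \tag{4}$$

Giving the communities orthonormal vectors shows that the optimum is at most $\operatorname{loss}^*$. This semidefinite program can be solved in polynomial time up to an $o(1)$ error.

We apply Gaussian rounding only to selected *roots*. In a component with $m_i>n_i$, the roots are the vertices with degree at least three in the 2-core. They divide the 2-core into at most $3(m_i-n_i)$ edge-disjoint paths, possibly closed, which we call *threads*. A unicyclic component has one root on its cycle, and that cycle is its only thread. A tree component has one arbitrary root.

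Remove one edge, called a *link*, from each thread. This leaves a spanning forest with exactly one root in each tree. Let $\operatorname{dep}(v)$ be the $\operatorname{dist}$-length of the forest path from $v$ to its root.

**Algorithm 1. ROOT-ROUNDING$(G,\delta)$**

1. Solve (4), and find the roots and the forest.
2. Draw $U$ uniformly from $[0,1)$. Give each vertex $v$ the level $\lfloor8\operatorname{dep}(v)+U\rfloor$.
3. Split the forest into *pieces* by deleting the edges between different levels.
4. Let $t$ have Gaussian tail probability $\delta^3$. Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and label each root $z$ by the first $i$ with $\langle g_i,x_z\rangle\ge t$.
5. Within each component, merge the pieces that contain roots with equal labels. Return the resulting partition.

**Lemma 3** *In either class, for fixed $0<\delta\le1/8$, Algorithm 1 has expected loss at most*

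$$16\operatorname{loss}^*+\,O\Big(\sqrt{\kappa\operatorname{loss}^*\ln(1/\delta)}\Big)+\delta\tau+o(1).$$

*Proof* Put $p=\delta^3$. Two roots with inner product $r$ get the same label with probability $\Gamma_r(p)/(2p-\Gamma_r(p))$. By (3), this is at most $\delta$ when $r\le1/2$. Also by (3), the labels differ with probability $O(\sqrt{(1-r)\ln(1/\delta)})$.

We first bound the cut. Let $S=\sum_{uv\in E}\operatorname{dist}(u,v)$. A forest edge $uv$ is cut with probability at most $8\operatorname{dist}(u,v)$.

Now let $uv$ be the link of a thread of length $\ell$. It is cut only if $u$ or $v$ has a nonzero level, or if the ends of the thread have different labels. The first event has probability at most $8(\operatorname{dep}(u)+\operatorname{dep}(v))\le8\ell$. The second has probability $O(\sqrt{\ell\ln(1/\delta)})$ by the triangle inequality, and is impossible for a closed thread.

At most $3\operatorname{ex}(G)$ threads are not closed, and all threads together have length at most $S$. By Cauchy–Schwarz, the expected cut is at most

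$$16S+O\big(\sqrt{\operatorname{ex}(G)\,S\ln(1/\delta)}\big).$$

We next bound the tax. Every vertex is within distance $1/8$ of the top vertex of its piece. If $\langle x_u,x_v\rangle<1/4$, then $u$ and $v$ lie in different pieces. These pieces can be merged only if both contain roots, and those roots are then at distance more than $1/2$.

Thus any two vertices $u,v$ of one component share a community with probability at most $4\langle x_u,x_v\rangle+\delta$. Vertices of different components never do. By Lemma 2, the expected tax is at most four times the second term of (4), plus $\delta\tau+o(1)$. Adding the two bounds proves the lemma. ∎

### 3.3 Time complexity

Algorithm 1 takes expected polynomial time. The elementary partitions can be maintained much faster, by the standard device of periodic rebuilding.

**Lemma 4** *For fixed $\epsilon\in(0,1)$ and sufficiently large snapshots, modularity at least $1-\min\{\kappa,\tau\}-\epsilon$ can be maintained with linear initial time and $O(\lambda/\epsilon)$ amortized time per changed edge.*

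*Proof* Keep the better partition of Lemmas 1 and 2, and make new vertices singletons. After $i\le m/2$ edge changes, the cut fraction has moved by $O(i/m)$. The vector of relative volumes has moved by $O(i/m)$ in $\ell_1$-norm. The loss has therefore changed by $O(\lambda i/m)$. Rebuild, in linear time, after any batch that takes $i$ above a small constant times $\epsilon m/\lambda$. ∎

## 4 Hard graphs of prescribed degree

For a multigraph $H$, let $W(x,y)$ be the distribution of a uniformly random oriented edge, and let $\mu$ be its marginal. Let $Tf(x)=\sum_yW(x,y)f(y)/\mu(x)$. Inner products and norms of functions are taken with respect to $\mu$, and $\|\cdot\|$ is the 2-norm.

**Lemma 5** (Raghavendra et al. 2012, Theorem 3.5 of the arXiv version) *Assume SSEH. There is $\varepsilon_0\in(0,1/2]$ such that for all $0<\varepsilon\le\varepsilon_0$, $q\in\mathbb N$ and $\xi>0$, it is NP-hard to distinguish the following cases.*

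- *Yes: $V(H)$ has a partition into sets of measure at most $2/q$ that cuts at most a $3\varepsilon$ fraction of the edges.*
- *No: $W(S,S)\le\Gamma_{1-\varepsilon/2}(\mu(S))+\xi$ for every $S\subseteq V(H)$.*

The original statement has weighted edges and $q$ parts, each of measure $1/q$ and conductance at most $\varepsilon+o(\varepsilon)$. Our slack absorbs the rounding of weights to polynomially bounded multiplicities.

Call $N$ *admissible* if it is a multiple of $10\operatorname{vol}(H)$ and is at least $\operatorname{vol}(H)^2$. We give two ways to turn $H$ into a regular multigraph $X$ on $N$ vertices, which we call a *core*.

Both constructions first scale all edge multiplicities by a common factor. They then replace each vertex $x$ by $N\mu(x)$ vertices of *type* $x$ and distribute the edge-ends at $x$ among them. Any further edges join vertices of the same type. Writing $e(X)$ for the number of edges, we get:

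> **(Y)** In the Yes case, $X$ has a partition into sets of at most $2N/q$ vertices that cuts at most $3\varepsilon\,e(X)$ edges.

### 4.1 Cores whose small subgraphs are almost forests

We first convert the expansion of sets into a bound on walks.

**Lemma 6** *Let $0<\theta<1$. Suppose that $W(S,S)\le(\theta/6)^2\mu(S)+\xi$ whenever $\mu(S)\le s_0$. Then every $v:V(H)\to[0,1]$ and every $\ell\geq1$ satisfy*

$$\|T^\ell v\|\le\max\{\theta^\ell\|v\|,\ 6Z/\theta\},\qquad\text{where } Z=\|v\|_1/\sqrt{s_0}+\sqrt\xi .$$

*Proof* Every set satisfies $W(S,S)\le(\theta/6)^2\mu(S)+\mu(S)^2/s_0+\xi$. Given $u:V(H)\to[0,1]$, integrate this over the sets $\{u^2>t\}$ for $t\in[0,1]$. For the middle term use $\min\{u(x),u(y)\}^2\le u(x)u(y)$. This gives

$$\mathbb E_W\min\{u(x),u(y)\}^2\le(\theta/6)^2\|u\|^2+\|u\|_1^2/s_0+\xi.$$

Write $u(x)u(y)$ as the maximum times the minimum. Cauchy–Schwarz then yields

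$$\langle u,Tu\rangle\le\sqrt2\,\|u\|\big(\theta\|u\|/6+\|u\|_1/\sqrt{s_0}+\sqrt\xi\big).$$

Suppose $\|Tv\|=r\|v\|>0$ with $\theta<r\le1$, and take $u=(rv+Tv)/2$. Then $\|u\|\le\|Tv\|$ and $\|u\|_1\le\|v\|_1$. By nonnegativity, $\langle u,Tu\rangle\ge r\|Tv\|^2/2$. Hence $(1/2-\sqrt2/6)\,\theta\|Tv\|\le\sqrt2Z$, and so $\|Tv\|\le6Z/\theta$.

This proves the case $\ell=1$. The function $Tv$ again has values in $[0,1]$ and has the same 1-norm as $v$, so induction finishes the proof. ∎

For $d\ge3$, the *random $d$-regular core* is defined as follows. Scale $H$ to total degree $dN$, and give each new vertex $d$ ports. Independently for each $x$, assign the edge-ends at $x$ to the ports of type $x$ by a uniformly random bijection.

**Lemma 7** *Fix integers $d\ge3$ and $R\ge1/\varepsilon_0$. Put $s=(8d)^{-60R}$, $\varepsilon=1/R$ and $\xi=s^2$. With probability $1-o(1)$, the random $d$-regular core has $o(N)$ loops, repeated edges and components. In the No case, with probability $1-o(1)$, each of its subgraphs $F$ with at most $sN$ vertices satisfies*

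$$e(F)\le|V(F)|+2sN/R .$$

*Proof* Put $a=8d$ and $h=|V(H)|\le\sqrt N$. For vertices $u,v$ of types $x,y$, let

$$J(u,v)=\frac{W(x,y)}{N\mu(x)\mu(y)}.$$

The matrix $J$ is symmetric and stochastic, has rank at most $h$, and acts as $T$ on functions of the type.

*Counting edges.* Fix vertex pairs $(u_i,v_i)$ of types $(x_i,y_i)$. We claim that the expected number of ways to choose distinct edges, the $i$th joining $u_i$ to $v_i$, is at most

$$\prod_i aJ(u_i,v_i). \tag{5}$$

For each pair there are at most $d^2$ choices of ports and $dNW(x_i,y_i)$ choices of an oriented edge. A random bijection on $D$ points takes $j$ prescribed distinct values at $j$ prescribed points with probability $(D-j)!/D!\le(e/D)^j$. Multiplying these bounds, with $D=dN\mu(x)$ and $e^2<8$, gives (5).

In particular, the expected number of cycles of length $\ell$ is at most $a^\ell\operatorname{tr}J^\ell\le a^\ell h$. This is $o(N)$ for each fixed $\ell\ge1$. Every component with at most $\ell$ vertices contains a cycle of length at most $\ell$, and at most $N/\ell$ components are larger. The first assertion follows.

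*Reducing a violation.* Suppose $F$ violates the second assertion. Repeatedly delete any of the following:

- a vertex of degree at most one;
- a component that is a cycle;
- $R$ consecutive vertices of degree two.

Only the last operation lowers $e(F)-|V(F)|$. It lowers it by at most one and occurs at most $sN/R$ times.

What remains is a set $B$ of branch vertices, joined by $t>|B|+sN/R$ edge-disjoint paths, possibly closed, of length at most $R$. Each vertex of $B$ occurs at least three times and at most $d$ times as an end. Thus

$$t\ge\tfrac32|B|,\qquad \frac{s}{dR}\le\sigma:=\frac{|B|}N\le s .$$

Fix a set $B$ of such a size. Let $f(x)$ be the fraction of the vertices of type $x$ that lie in $B$, so that $\|f\|_1=\sigma$. For a vertex $u$, write $f(u)$ for the value at its type. Put $g=f^{2/3}$.

For any list of walks with ends in $B$ that uses each vertex of $B$ at least three times as an end,

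$$1\le\prod_{u\in B}f(u)\prod_{\text{ends }u}f(u)^{-1/3}.$$

Multiply (5) by the right side, and then sum over all lists of $t$ vertex sequences with ends in $B$ and between 1 and $R$ steps. Since $J^\ell(u,v)$ depends only on the types,

$$\sum_{u,v\in B}f(u)^{-1/3}J^\ell(u,v)f(v)^{-1/3}=N\langle g,T^\ell g\rangle .$$

Each system of $t$ paths is counted at least $t!$ times. So the probability that $B$ carries such a system is at most

$$\frac{(N\Sigma)^t}{t!}\prod_{u\in B}f(u),\qquad\text{where }\Sigma=\sum_{\ell=1}^Ra^\ell\langle g,T^\ell g\rangle. \tag{6}$$

*Bounding $\Sigma$.* Put $s_0=\sqrt s$ and $\theta=a^{-2}$. In the No case, (3) shows that every set with $\mu(S)\le s_0$ satisfies

$$W(S,S)\le\mu(S)^{1+\varepsilon/4}+\xi\le a^{-7}\mu(S)+\xi .$$

Since $a\ge24$, Lemma 6 applies.

Write $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to $\{f>\sqrt s\}$. Then $\|g_1\|\le\|g\|\le\sqrt\sigma$. We also have $\|g_1\|_1\le\sigma s^{-1/6}$ and $\|g_2\|^2\le\sigma s^{1/6}$. By the bounds on $\sigma$, each of $\|g_1\|_1/\sqrt{s_0}$, $\sqrt\xi$ and $\|g_2\|$ is at most $\sqrt\sigma\,s^{1/12}$.

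Apply Lemma 6 to $g_1$ and use $\|T^\ell g_2\|\le\|g_2\|$. This gives

$$\|T^\ell g\|\le\sqrt\sigma\,\big(a^{-2\ell}+13a^2s^{1/12}\big).$$

Since $s^{1/12}=a^{-5R}$,

$$\Sigma\le\sigma\Big(\frac1{a-1}+26a^{2-4R}\Big)\le\frac\sigma{10}.$$

*The union bound.* We now have $(N\Sigma)^t/t!\le(e|B|/(10t))^t\le(e/15)^t$. The number of sets $B$ with a given profile $f$ is at most $e^{|B|}/\prod_{u\in B}f(u)$. Summing (6) over these sets and over $t\ge3|B|/2$ gives at most $2\cdot4^{-|B|}$.

There are at most $(N+1)^h$ profiles. The failure probability is therefore at most $2(N+1)^h4^{-sN/(dR)}=o(1)$. ∎

### 4.2 Cubic cores without sparse cuts

The second construction is the usual expander replacement of Papadimitriou and Yannakakis (1991). Hershkowitz and Huang (2026) also apply it to instances derived from SSEH.

**Lemma 8** *For all large admissible $N$, one can construct in polynomial time a simple cubic core with the following property. In the No case, every set $S$ with $|S|\le N/2$ has at least $c_1\sqrt\varepsilon\,|S|-\xi N$ boundary edges, where $c_1>0$ is an absolute constant.*

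*Proof* Scale $H$ to total degree $3N/5$. Replace each vertex, of degree $D$ say, by a cubic expander with $D$ edges (Alon 2021). Subdivide each expander edge once, and attach one edge-end of $H$ to each subdivision vertex. The resulting clouds have edge expansion at least an absolute constant.

Suppose $S$ has $y$ boundary edges. Moving each cloud to its majority side moves $O(y)$ vertices. This gives a cut of the scaled $H$ with $O(y)$ edges, in which both sides have measure at least $(|S|-O(y))/N$. By Lemma 5 and (3), this cut has at least $\Omega(\sqrt\varepsilon)(|S|-O(y))-\xi N$ edges. Rearranging proves the claim. ∎

## 5 The optimal approximation factor in scale-free networks

Throughout this section,

$$b=\min\{\kappa,\tau\},\qquad \Lambda=\frac\tau\kappa,\qquad \eta=\frac{b^2}{\kappa\ln(2+\Lambda)}\le\frac32b.$$

### 5.1 The achievable factor

**Theorem 1** *In either class, for $\gamma\ge\gamma_0$ and $\lambda\ge1$, we have $A(\gamma,\lambda)\ge1-b+\Omega(\eta)$.*

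*Proof* Return the best of the two elementary partitions and two runs of Algorithm 1 with $\delta=b/(8\tau)$. Let $c>0$ be a small constant.

If $\operatorname{loss}^*\ge c\eta$, then Lemmas 1 and 2 give a factor of at least

$$\frac{1-b-o(1)}{1-c\eta}\ge1-b+c(1-b)\eta-o(1).$$

This suffices, because $1-b\ge\rho\ge1/\zeta(\gamma_0-1)$.

Otherwise apply Lemma 3, noting that $\ln(1/\delta)\le4\ln(2+\Lambda)$. For small $c$, the expected loss is at most

$$24cb+O(\sqrt c\,b)+b/8+o(1)\le b/4 .$$

By Markov's inequality, with probability at least $3/4$ one of the two runs has modularity at least $1-b/2\ge1-b+\eta/3$. ∎

### 5.2 The matching hardness bound

We must realize the degree sequence exactly while changing few edges of the cores.

**Lemma 9** *Let $G_0$ be a multigraph whose degrees form a submultiset of the $P(\alpha,\gamma)$ sequence, leaving at least two vertices unused. Suppose it has $o(m)$ loops and repeated edges. Put*

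$$x=(m-n)-\big(e(G_0)-|V(G_0)|\big),\qquad x^+=\max\{x,0\}.$$

*One can construct in polynomial time a $P(\alpha,\gamma)$ network that differs in $O(x^+)+o(m)$ edges from the disjoint union of $G_0$ and a forest of maximum degree at most $\Delta$. The network can be made connected if $\gamma<\gamma^*$, $x\ge-o(m)$, and $G_0$ has $o(m)$ components.*

*Proof* The $n'$ unused vertices have total degree $2(n'+x)$. If $x<0$, their degrees are those of a forest with $-x$ components. Otherwise lower the degrees, keeping them positive, until their sum is $2(n'-1)$. Realize these by a tree, and pair the remaining edge-ends arbitrarily into $x+1$ edges.

Now let $uv$ be a loop or a repeated edge. Since $\Delta^2=o(m)$, some edge $u'v'$ avoids the closed neighborhoods of $u$ and $v$. Replace the two edges by $uu'$ and $vv'$. This switch preserves the degrees and lowers the total number of loops and surplus copies of edges. After $x^++o(m)$ switches the graph is simple.

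Under the additional hypotheses there are now $O(x^+)+o(m)$ components, and $m\ge n$. Hence some edge lies on a cycle. Switching it with an edge of another component merges the two components. Repeat until the graph is connected. ∎

**Theorem 2** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In either class, for $\gamma\ge\gamma_0$ and $\lambda\ge1$, we have $A(\gamma,\lambda)\le1-b+O(\eta)$.*

*Proof* Let $\Lambda_0$ be a large constant depending on $\gamma_0$. If $1/\Lambda_0\le\Lambda\le\Lambda_0$, then $\eta=\Omega(b)$, and the claim follows from $A\le1$. The other two cases share the following reduction.

From one SAT formula, Lemma 5 produces a constant number of multigraphs, each with its own $\varepsilon$ and $\xi$ and with a common $q$. All are Yes instances if the formula is satisfiable, and all are No instances otherwise. Take $e^\alpha$ to be a sufficiently large polynomial in the size of the formula. Then any fixed positive multiple of $m$ can be approximated from below, within $o(m)$, by an admissible number.

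Turn each multigraph into a core. Replace every core edge by a path of $j$ edges, using $j-1$ vertices of degree two. Let $G_0$ be the disjoint union of the results, and complete it by Lemma 9. All statements below hold with probability $1-o(1)$.

In the Yes case, partition each core by (Y), and give the interior of each path to the community of one of its ends. Each such community has volume at most $8j\,e(X)/q\le8m/q$. Split the forest as in Lemma 1, with volumes measured in the network. This gives

$$\operatorname{loss}^*\le\sum_X\frac{3\varepsilon_X\,e(X)}m+\frac{4\lambda}q+O\Big(\frac{x^+}m\Big)+o(1). \tag{7}$$

For an arbitrary partition $\mathcal C$, let $F_{X,C}$ be the set of edges of the core $X$ whose whole path lies in the community $C$. Every core edge outside these sets contributes a cut edge of $G_0$. Moreover, $\operatorname{vol}(C)\ge2j\sum_X|F_{X,C}|$. Therefore

$$\operatorname{loss}(\mathcal C)\ge\sum_X\Big[\frac{e(X)-\sum_C|F_{X,C}|}m+\frac{\lambda j^2}{m^2}\sum_C|F_{X,C}|^2\Big]-O\Big(\frac{x^+}m\Big)-o(1). \tag{8}$$

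We will choose the parameters so that $\operatorname{loss}^*=O(\eta)$ in the Yes case and $\operatorname{loss}^*\ge b-O(\eta)$ in the No case. For large $\Lambda_0$, the value $\eta$ is small in both cases. Any factor above $(1-b+O(\eta))/(1-O(\eta))=1-b+O(\eta)$ would then put SAT in BPP.

*Case 1: $\Lambda>\Lambda_0$.* Here $b=\kappa$ and $\eta=\Theta(\kappa/L)$, where $L=\ln\Lambda$. Put

$$\phi=\frac{\kappa}{\kappa_{\rm all}}\le1,\qquad j=\Big\lceil\frac{\nu_2}{\phi\nu}\Big\rceil,\qquad D=\big\lceil L^{1/(\gamma_0-2)}\big\rceil .$$

Let $\mathcal D$ be the set of degrees $3\le d\le D$ with $\nu_d\ge\nu/(DL)$. The bound $\nu_d\le\nu_3(3/d)^{\gamma_0-1}$ gives

$$\sum_{d\ge3,\ d\notin\mathcal D}\nu_d=O(\nu/L),\qquad \sum_{d\ge3}\nu_d\ln(8d)=O(\nu). \tag{9}$$

For each $d\in\mathcal D$, take the core $X_d$ of Lemma 7 with

$$R_d=\Big\lfloor\frac L{120\ln(8d)}\Big\rfloor,\qquad N_d=(\phi-o(1))\,n_d .$$

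For large $\Lambda_0$ we have $R_d\ge1/\varepsilon_0$. The corresponding value of $s$ satisfies $s_d\ge\Lambda^{-1/2}$. There are enough vertices of degree two, since $e(X_d)/m\to\phi\nu_d$ and $(j-1)\phi\nu<\nu_2$.

By (9) and $\phi\nu\le3\kappa$,

$$\kappa-O\Big(\frac\kappa L\Big)\le\sum_{d\in\mathcal D}\frac{e(X_d)-N_d}m\le\kappa+o(1),\qquad \sum_{d\in\mathcal D}\frac{e(X_d)}{R_d\,m}=O\Big(\frac\kappa L\Big). \tag{10}$$

Subdivision preserves the number of edges minus the number of vertices. Also $(m-n)/m\le\kappa+o(1)$, with equality in the connected class. Hence $x^+=O(\kappa m/L)$, and in the connected class Lemma 9 gives a connected network. With $q\ge\lambda L/\kappa$, inequality (7) gives $\operatorname{loss}^*=O(\kappa/L)$ in the Yes case.

In the No case, fix $d$. The sets $F_{X_d,C}$ are vertex-disjoint. Call one *small* if it touches at most $s_dN_d/2$ vertices. The small sets can be packed into at most $3/s_d$ groups, each touching at most $s_dN_d$ vertices. By Lemma 7, they contain at most $N_d+6N_d/R_d$ edges in total.

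Every other set has $|F_{X_d,C}|>s_dN_d/4$. Its quadratic term in (8) outweighs its negative linear term, provided that $\lambda j^2s_dN_d\ge4m$. This condition holds for large $\Lambda_0$, because by (2)

$$\frac{\lambda j^2s_dN_d}m\ \longrightarrow\ \frac{2\lambda j^2s_d\,\phi\nu_d}d\ \ge\ \frac{2\lambda\nu_2^2}{\phi\nu}\cdot\frac{\Lambda^{-1/2}}{D^2L}\ =\ \Omega\Big(\frac{\Lambda^{1/2}}{D^2L}\Big).$$

So the bracket for $X_d$ in (8) is at least $(e(X_d)-N_d-6N_d/R_d)/m$. By (10), every partition has loss at least $\kappa-O(\kappa/L)$.

*Case 2: $\Lambda<1/\Lambda_0$.* Here $b=\tau$ and $\eta=\Theta(\tau^2/\kappa)$. Since $\tau<1$, we have $w<1$. Thus $n>m$, the class is that of all networks, $\tau=\lambda w^2$, and $x^+=0$. We use the principle that splitting a sufficiently expanding component does not increase modularity (compare Louf et al. 2023).

Take one cubic core $X$ from Lemma 8, with $\varepsilon=(K\Lambda)^2$, $\xi\le\eta$ and $q\ge\lambda/\eta$. The constant $K$ is chosen below, and $\Lambda_0$ is then taken large enough that $\varepsilon\le\varepsilon_0$. Let $j-1=\lceil\nu_2/\nu_3\rceil$, and let $N$ be as large as the supplies of vertices of degrees two and three allow.

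Then $e(X)/m\to\nu_2/(j-1)\in[\nu_3/2,\nu_3]$, so $e(X)=\Theta(\kappa m)$. In the Yes case, (7) gives $\operatorname{loss}^*=O(\varepsilon\kappa+\eta)=O(\eta)$.

By (2), the limit of $\beta=j\,e(X)/m$ lies between $w-O(\kappa)$ and $w$. Also $\kappa^2=O(9^{-\gamma})=O(w^3)$, so $\lambda w\kappa=O(\tau^2/\kappa)$. Hence

$$\tau-O(\eta)\le\lambda\beta^2\le\tau+o(1). \tag{11}$$

In the No case, fix a partition and let $y=e(X)-\sum_C|F_{X,C}|$. Let $C_0$ be a community with the most core vertices, and let $z$ core vertices lie outside it.

Some union of communities has at least $z/3$ core vertices on each side. Indeed, take $C_0$ if it has at least $N/3$ core vertices. Otherwise add communities until their total lies between $N/3$ and $2N/3$.

Lemma 8 now gives $y\ge c_1\sqrt\varepsilon\,z/3-\xi N$. Thus $y+3z=O((y+\xi N)/\sqrt\varepsilon)$. For a large enough constant $K$, it follows that

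$$\frac{2\lambda\beta^2(y+3z)}{e(X)}\le\frac{y+\xi N}m .$$

Since $|F_{X,C_0}|\ge e(X)-y-3z$, inequality (8) gives

$$\operatorname{loss}(\mathcal C)\ge\frac ym+\lambda\beta^2\Big(1-\frac{2(y+3z)}{e(X)}\Big)-o(1)\ge\lambda\beta^2-\xi-o(1).$$

By (11), this is at least $\tau-O(\eta)$. ∎

Theorems 1 and 2 prove (1). Substituting the values of $\kappa$ and $\tau$, and using (2) for the second item, gives the following.

**Corollary 1** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *For connected networks, as $\gamma\uparrow\gamma^*$,*
$$A(\gamma,1)=2\rho+\Theta\Big(\frac{1-2\rho}{\ln(1/(1-2\rho))}\Big).$$
2. *For all networks, as $\gamma\to\infty$,*
$$A(\gamma,1)=1-4(1-\rho)^2+\Theta\big((3/16)^\gamma\big).$$
3. *For all networks with a fixed $\gamma>2$, as $\lambda\to\infty$,*
$$A(\gamma,\lambda)=\frac{2\zeta(\gamma)-1}{\zeta(\gamma-1)}+\Theta\Big(\frac{\kappa_{\rm all}}{\ln\lambda}\Big).$$

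For example, at $\gamma=2.5$ the guarantee of A³CS is about $0.514$, and the threshold for resolution-independent factors is about $0.644$. At $\gamma=3$ the two values are about $0.731$ and $0.854$. Lemma 4 approaches these thresholds in constant amortized time per changed edge.

## 6 Conclusion

Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have determined the best approximation factor for modularity in scale-free networks in three limits: connected networks near the critical exponent, large exponents, and high resolution. In each, an adaptive algorithm with constant amortized update time approaches the leading term. Semidefinite programming adds a second term, whose order no polynomial-time algorithm can improve. The exact factor for ordinary modularity at a fixed exponent remains open.
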